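\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\id}{\mathds1}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\spec}{\operatorname{spec}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Tc}{T_{\mathrm{cat}}}
\newcommand{\wl}{\underline{\omega}}
\newcommand{\wu}{\overline{\omega}}
\newcommand{\too}[1]{\xrightarrow{\,#1\,}}

\begin{document}

\title[A Complete Set of Speed Limits]{A Complete Set of Speed Limits for Catalytic and Many-Copy Control of Bipartite Pure States}
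\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two finite dimensional quantum systems interact through a fixed non-local Hamiltonian, while local unitaries and finite local ancillas are free.
We determine the infimum time needed to steer any pure state exactly to any other when a pure catalyst may be borrowed or, equivalently, per copy in the limit of many copies.
Each R\'enyi entanglement entropy of order $\alpha\in[\frac12,\infty]$ gives a lower bound, namely its change divided by the maximal rate at which the Hamiltonian can produce a change of that sign.
The optimal time is the largest of these bounds, and no interval of orders can be omitted.
The rates coincide at orders with $1/\alpha+1/\alpha'=2$ and are smallest at $\alpha=1$.
In general they are given by a variational formula. For product couplings in any dimension this reduces to a maximization over one real variable.
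As consequences, maximally entangled states can asymptotically be prepared without error at the entanglement capacity of any coupling, whereas exact transfers that change the variance of the entanglement spectrum are strictly slower than the capacity bound.

\bigskip

\noindent\textbf{Keywords.} Time-optimal control, reduced control system, quantum speed limit, R\'enyi entropy, entanglement capacity, catalysis \medskip

\noindent\textbf{MSC Codes.} 81Q93, 81P42, 49J15, 94A17
\end{abstract}

\maketitle

\section{Introduction}

When local operations are fast, the cost of manipulating entanglement is the time during which the two subsystems have to interact.
The basic problem is to find, for a coupling Hamiltonian $H_0$ and two pure states $\psi$ and $\phi$, the least time in which $\psi$ can be steered to $\phi$.
Malvetti~\cite{Mal24} reduced this to a control problem for the singular values of the state.
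Malvetti and Van Damme~\cite{MV24} used the reduction to obtain optimal solutions for two qubits and, through the Pontryagin Maximum Principle, for a class of qutrit couplings starting from a product state.

In higher dimensions, most work concerns the speed of a single entanglement measure.
The maximal growth rate of the von Neumann entropy was introduced in~\cite{DVC01}. It was identified with the asymptotic entanglement capacity in~\cite{BHLS03}, computed for Ising and product couplings in~\cite{CLVV03,CLV04}, and bounded in general in~\cite{Bra07,VMV13}.
R\'enyi entropies were considered in~\cite{Ver18,Shi22}, and Kim et al.~\cite{Kim25} showed that their rates are bounded independently of the ancillas precisely for orders $\alpha\geq\frac12$.
Every such rate gives a lower bound on the transfer time.
It does not give a protocol, because a protocol has to bring all singular values to their targets simultaneously, and the controls which are optimal for different entropies need not agree.

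In this paper we show that these lower bounds, taken together, are tight as soon as a catalyst or many copies are available.
Let $T$ denote the infimum transfer time with local ancillas, and let $\Gamma_\alpha^+$ and $\Gamma_\alpha^-$ be the maximal rates at which $H_0$ can increase and decrease the R\'enyi entropy $S_\alpha$.
Theorem~\ref{thm:main} states that, for every non-local $H_0$ in finite dimensions and all pure states of finite Schmidt rank,
\begin{align*}
\inf_\chi T(\psi\otimes\chi,\phi\otimes\chi)
&=\lim_{n\to\infty}\tfrac1nT(\psi^{\otimes n},\phi^{\otimes n})\\
&=\max_{\frac12\leq\alpha\leq\infty}\max\Big\{\frac{S_\alpha(\phi)-S_\alpha(\psi)}{\Gamma^+_\alpha},\frac{S_\alpha(\psi)-S_\alpha(\phi)}{\Gamma^-_\alpha}\Big\}.
\end{align*}
All transfers are exact and unitary, and the catalyst $\chi$ is a pure state of finite Schmidt rank.
The coupling enters only through the two functions $\alpha\mapsto\Gamma_\alpha^\pm$.
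We describe their shape for all couplings and compute them for product couplings. This also gives the optimal constant, at every order, in the rate bound of~\cite{Kim25}.
The formula fails for a single copy without a catalyst (Remark~\ref{rmk:needed}), and we do not bound the size of the catalyst.

R\'enyi entropies have a related role in problems without a Hamiltonian.
They govern catalytic transformations by local operations and classical communication~\cite{JP99,Kli07,Tur07}, and they bound the communication needed to convert states~\cite{DH02,HW03}, see also the transport bounds of~\cite{CH19}.
The closest result of this kind is due to Viesti and Streltsov~\cite{VS26}, who express the catalytic classical communication cost through the unweighted maximum of the R\'enyi entropy differences over $\alpha\in[0,\infty]$.
We use their form of the catalyst of Duan et al.~\cite{DFLY05}.
Catalysis in Hamiltonian simulation goes back to~\cite{VC02}.
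The main new step here is a gluing construction. It runs protocols adapted to different orders $\alpha$ in superposition, so that their durations do not add up.

\subsection{Outline}

Section~\ref{sec:systems} sets up the control systems with ancillas, and Section~\ref{sec:rates} studies the rates $\Gamma_\alpha^\pm$.
The formula above is proved in Section~\ref{sec:main}.
Section~\ref{sec:explicit} applies it to maximally entangled states and product couplings, and extends its catalytic part to bosons and fermions.
Appendix~\ref{app:exact} shows how to remove small errors from a transfer.

\section{Control Systems} \label{sec:systems}

Throughout, $H_0$ is a Hermitian operator on $\C^{d_1}\otimes\C^{d_2}$ which is \emph{non-local}, that is, not of the form $E\otimes\id+\id\otimes F$.
Entropies are measured in nats.

\subsection{Full Control System}

Each party may add an ancilla $\C^m$ of any finite dimension, on which $H_0$ acts trivially.
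On $(\C^{d_1}\otimes\C^m)\otimes(\C^{d_2}\otimes\C^m)$ the state obeys
\begin{equation} \label{eq:full} \tag{\sf B}
\ket{\dot\psi(t)}=-\iu\big(H_0+E(t)\otimes\id+\id\otimes F(t)\big)\ket{\psi(t)}
\end{equation}
with arbitrary integrable local Hamiltonians $E$ and $F$.
Since these are unbounded, we treat local unitaries as instantaneous.
A \emph{protocol} is a finite sequence of local unitaries and free evolutions $e^{-\iu H_0t_j}$ with $t_j\geq0$, and its duration is $\sum_jt_j$.

A \emph{state} is a bipartite pure state of finite Schmidt rank, identified with its images under local isometries.
We write $T(\psi,\phi)$ for the infimum of the durations of protocols, over all $m$, which map $\psi$ exactly to $\phi$.
Nothing is measured or discarded.
The \emph{catalytic time} is
$$
\Tc(\psi,\phi):=\inf_\chi T(\psi\otimes\chi,\phi\otimes\chi),
$$
where $\chi$ ranges over all states.

\subsection{Reduced Control System}

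Let $\mf H_N\subset\mf{so}(N)$ be the convex hull of all matrices
\begin{equation} \label{eq:generators}
\Omega_{ij}=\Im\braket{e_i\otimes f_i|H_0|e_j\otimes f_j},
\end{equation}
where $(e_i)_{i=1}^N$ and $(f_i)_{i=1}^N$ are orthonormal families in $\C^{d_1}\otimes\C^m$ and $\C^{d_2}\otimes\C^m$ for some $m$.
Such families always fit into ancillas of dimension $N\max(d_1,d_2)$, so $\mf H_N$ is compact.
Local terms in $H_0$ do not contribute to~\eqref{eq:generators}.
The reduced control system, in its relaxed form, is
\begin{equation} \label{eq:reduced} \tag{\sf R}
\dot\sigma(t)=\Omega(t)\sigma(t),\qquad \sigma(t)\in\R^N,\quad\Omega(t)\in\mf H_N,
\end{equation}
with $\Omega$ measurable and $N$ arbitrary.
We will use two measures of the strength of the coupling:
$$
\wl:=\max_{\Omega\in\mf H_2}\Omega_{21},\qquad
\wu:=\sup_N\max_{\Omega\in\mf H_N}\max_j\sum_i|\Omega_{ij}|.
$$

\begin{lemma} \label{lemma:generators}
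The sets $\mf H_N$ have the following properties.
\begin{enumerate}[(i)]
\item The family is closed under taking principal submatrices, under conjugation by signed permutations, and under $\Omega_{ij}\mapsto\Omega_{ij}\cos(\theta_j-\theta_i)$ for any real $\theta_1,\ldots,\theta_N$.
\item If $\Omega\in\mf H_N$ and $\Omega'\in\mf H_{N'}$, then $\Omega\oplus\Omega'\in\mf H_{N+N'}$. Moreover $0\in\mf H_N$.
\item $0<\wl\leq\wu<\infty$. If $H_0=\sum_kA_k\otimes B_k$ up to local terms, then $\wu\leq\sum_k\|A_k\|\|B_k\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to check (i) and (ii) on the matrices~\eqref{eq:generators}.
For (i), omit, permute or negate vectors, or average over the two replacements $e_j\mapsto e^{\pm\iu\theta_j}e_j$.
For (ii), place the two pairs of families in orthogonal subspaces of the ancillas, and note that $\mf H_1=\{0\}$.

The operators $\ket{e_2}\bra{e_1}$ with $e_1\perp e_2$ span the traceless matrices.
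As $H_0$ is non-local, some element $\braket{e_2\otimes f_2|H_0|e_1\otimes f_1}$ is therefore non-zero, and a change of phase gives $\wl>0$.
The bound on $\wu$ follows from the inequalities of Cauchy--Schwarz and Bessel.
\end{proof}

A \emph{spectrum} is a non-empty finite multiset of positive numbers, written as a formal sum $a=\sum_i[p_i]$.
We multiply spectra using $[p][q]=[pq]$, so that sums and products correspond to direct sums and tensor products.
Put $Z_\alpha(a)=\sum_ip_i^\alpha$. We call $Z_1(a)$ the \emph{mass} of $a$, and we call $a$ \emph{normalized} if its mass is one.
A vector $\sigma\neq0$ has the spectrum $\spec\sigma=\sum_{\sigma_i\neq0}[\sigma_i^2]$, and the spectrum of a state is that of its vector of singular values.
For instance, the maximally entangled state $\Phi_K$ of rank $K$ has the spectrum $X_K:=K[1/K]$, and $\Phi_1$ is a product state.

We write $a\too tb$ if some solution of~\eqref{eq:reduced} has $\spec\sigma(0)=a$ and $\spec\sigma(t)=b$, and we let $T(a,b)$ be the infimum of such $t$.

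\begin{lemma} \label{lemma:rules}
Transfers between spectra obey the following rules.
\begin{enumerate}[(i)]
\item $a\too ta$ for all $t\geq0$. If $a\too tb$ and $b\too{t'}c$, then $a\too{t+t'}c$.
\item If $a\too tb$ and $a'\too tb'$, then $a+a'\too tb+b'$, and $ac\too tbc$ for every spectrum $c$.
\item For unit vectors in $\R^N$ we have $T(\spec\sigma,\spec\sigma')\leq C_N\|\sigma-\sigma'\|$, where $C_N$ depends only on $N$ and $H_0$. In particular, $T(a,b)$ is finite whenever the masses agree.
\item $T(X_K,X_{K'})\leq\lceil|\log_2(K'/K)|\rceil/\wl$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:generators}, solutions can be padded with zeros, transformed by signed permutations and combined in direct sums. By linearity they can be rescaled.
This gives (i) and (ii).
The set $\mf H_N$ contains the rotation generator of each coordinate plane with speed $\pm\wl$. It therefore contains a neighborhood of $0$ in $\mf{so}(N)$, which gives (iii).

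For (iv) it suffices to connect $X_K$ and $X_{K+l}$, for $1\leq l\leq K$, in time $1/\wl$ in both directions.
Match $l$ new coordinates with distinct old ones, rotate each pair with speed $\wl$, and average over the $K$ cyclic shifts of the old coordinates.
The resulting generator has $\Omega_{K+j,i}=\wl/K$ for $j\leq l$ and $i\leq K$.
The common values $x$ of the old coordinates and $y$ of the new ones obey $\dot y=\wl x$ and $\dot x=-\wl ly/K$.
Hence $y/x$ starts at $0$, grows at rate at least $\wl$, and reaches $1$ by time $1/\wl$.
Negating the new coordinates turns $\Omega$ into $-\Omega$, which reverses the motion.
\end{proof}

\begin{proposition} \label{prop:equivalence}
If $\psi$ and $\phi$ have spectra $a$ and $b$, then $T(\psi,\phi)=T(a,b)$.
\end{proposition}

\begin{proof}
Fix $m$, and let $\mf H$ be the set of matrices~\eqref{eq:generators} of size $m\min(d_1,d_2)$ for this $m$.
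The Equivalence Theorem~\cite[Thm.~2.10, Rmk.~2.9]{Mal24} gives two facts.
The ordered singular values of a solution of~\eqref{eq:full} satisfy $\dot\sigma=\Omega(t)\sigma$ with $\Omega(t)\in\mf H$.
Conversely, a unit-norm solution with $\Omega(t)\in\conv\mf H$ is, up to order and signs, a uniform limit of singular values of solutions of~\eqref{eq:full}.
Applying the first fact to the free evolutions of a protocol gives $T(a,b)\leq T(\psi,\phi)$.

Now let $a\too tb$ in $\R^N$, and take $m=N\max(d_1,d_2)$.
For $\Omega\in\mf H_N$ we have $\Omega\oplus0\in\conv\mf H$, as one sees by completing the orthonormal families and averaging over the signs of the added vectors.
So, with $m$ fixed, \eqref{eq:full} takes $\psi$ arbitrarily close to $\phi$ in time $t$, up to local unitaries at both ends.
In the interaction picture of the controls the Hamiltonian is $U(s)^*H_0U(s)$, where $U$ is a continuous path of local unitaries.
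Approximating $U$ by step functions gives protocols of duration $t$ with arbitrarily small error.
By Lemma~\ref{lemma:exact} the error can be removed in an additional time which tends to zero with it.
\end{proof}

From now on we work with spectra.

\section{Speed Limits for the R\'enyi Entropies} \label{sec:rates}

For a normalized spectrum $a=\sum_i[p_i]$ and $s=1-\alpha\neq0$ let
\begin{equation} \label{eq:renyi}
S_\alpha(a):=\frac{\ln Z_\alpha(a)}{1-\alpha}=\frac1s\ln\sum_ip_ie^{-s\ln p_i}.
\end{equation}
The proof will use negative orders too.
The limits at $\alpha=1,\infty,-\infty$ are the Shannon entropy, $-\ln\max_ip_i$ and $-\ln\min_ip_i$.
For the last two, the error is at most $|\ln\min_ip_i|/|s|$.
Thus $S_\alpha(a)$ is jointly continuous in $\alpha\in[-\infty,\infty]$ and in the positive numbers $p_i$.
It is non-increasing in $\alpha$ and additive under products.
For $\alpha\in[-\infty,\infty]$ we define the rates
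\begin{equation} \label{eq:rates}
\Gamma^\pm_\alpha:=\sup\Big\{\pm\frac{S_\alpha(b)-S_\alpha(a)}t:\ a,b\text{ normalized},\ t>0,\ a\too tb\Big\}.
\end{equation}

\begin{lemma} \label{lemma:infinite}
For $\alpha\in[-\infty,\frac12)$ it holds that $\Gamma_\alpha^\pm=\infty$.
\end{lemma}

\begin{proof}
The spectra $[1]$ and $b=[\cos^2\delta]+[\sin^2\delta]$ are connected in time $\delta/\wl$ in both directions.
If $\max(\alpha,0)<\alpha'<\frac12$, then $S_\alpha(b)\geq S_{\alpha'}(b)\sim\delta^{2\alpha'}/(1-\alpha')$ as $\delta\to0$.
\end{proof}

\noindent This is the threshold found in~\cite{Kim25}.
Above it, the natural parameter is $\beta=1-1/\alpha\in[-1,1]$.
For $\Omega\in\mf{so}(N)$ and a unit vector $\tau\in\R^N$ with positive entries, put $z_{ij}=\ln(\tau_j/\tau_i)$ and
\begin{equation} \label{eq:gamma}
\Lambda_\beta(\Omega,\tau):=2\sum_{i,j}\Omega_{ij}\tau_i\tau_j\frac{\sinh(\beta z_{ij})}\beta,
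\qquad
\gamma_\alpha:=\sup_{z>0}\frac{2\sinh(\beta z)}{\beta\cosh z}.
\end{equation}
At $\beta=0$ we read $\sinh(\beta z)/\beta$ as $z$.
For example $\gamma_1\approx1.3255$, $\gamma_{2/3}=\gamma_2=\sqrt2$ and $\gamma_{1/2}=\gamma_\infty=2$.

\begin{proposition} \label{prop:rates}
Let $\alpha\in[\frac12,\infty]$ and $\beta=1-1/\alpha$.
\begin{enumerate}[(i)]
\item $\Gamma_\alpha^\pm$ is the supremum of $\pm\Lambda_\beta(\Omega,\tau)$ over all $N$, all $\Omega\in\mf H_N$ and all $\tau$. In particular $\Gamma_\alpha^\pm=\Gamma_{\alpha'}^\pm$ whenever $1/\alpha+1/\alpha'=2$.
\item $\wl\gamma_\alpha\leq\Gamma_\alpha^\pm\leq\wu\gamma_\alpha$, and $\Gamma^\pm_{1/2}=\Gamma^\pm_\infty=2\wu$.
\item $\Gamma_\alpha^\pm$ is a continuous non-decreasing function of $|\beta|$, and $\Gamma_1^\pm\leq\Gamma_\alpha^\pm\leq\Gamma_1^\pm+2\wu\beta^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
We treat the upper sign, the other being identical.
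Let $G(\beta)$ be the supremum in (i), which is even in $\beta$.
We first prove (ii) and (iii) for $G$.
Since $2\tau_i\tau_j\cosh z_{ij}=\tau_i^2+\tau_j^2$, we have
\begin{equation} \label{eq:pairs}
\Lambda_\beta(\Omega,\tau)=\sum_{i<j}\Omega_{ij}(\tau_i^2+\tau_j^2)\frac{2\sinh(\beta z_{ij})}{\beta\cosh z_{ij}},
\qquad
\sum_{i<j}|\Omega_{ij}|(\tau_i^2+\tau_j^2)\leq\wu.
\end{equation}
This gives $G(\beta)\leq\wu\gamma_\alpha$, by the row sum argument used for $\beta=0$ in~\cite{CLVV03}. The case $N=2$ gives $G(\beta)\geq\wl\gamma_\alpha$.
Moreover $\Lambda_1(\Omega,\tau)=2\sum_j\tau_j^2\sum_i\Omega_{ij}$. Concentrating $\tau$ on one index and choosing the signs in that column shows that $G(1)=2\wu$.
The power series of $\sinh$ yields $|\sinh(\beta z)/\beta-z|\leq\beta^2\cosh z$, so~\eqref{eq:pairs} also gives $G(\beta)\leq G(0)+2\wu\beta^2$.

The entire function $f(\zeta)=2\sum_{i,j}\Omega_{ij}\tau_i\tau_j\sinh(\zeta z_{ij})$ is bounded on the strip $0\leq\Re\zeta\leq1$. Its real part is
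$$
\Re f(\beta+\iu y)=\beta\Lambda_\beta(\Omega^y,\tau),\qquad\Omega^y_{ij}=\Omega_{ij}\cos(yz_{ij}),
$$
and $\Omega^y\in\mf H_N$ by Lemma~\ref{lemma:generators}~(i).
By the three lines theorem for $e^f$, the function $\beta\mapsto\sup_y\Re f(\beta+\iu y)$ is convex.
Taking the supremum over $\Omega$ and $\tau$ shows that $\beta G(\beta)$ is convex on $[0,1]$.
As it vanishes at $0$, the function $G$ is non-decreasing on $(0,1]$ and continuous on $(0,1)$.
Being a supremum of continuous functions, $G$ is also lower semicontinuous.
This gives continuity at $1$ and $G(0)\leq G(\beta)$. Continuity at $0$ then follows from the quadratic bound.

It remains to show that $\Gamma_\alpha^+=G(\beta)$.
Let $\alpha<\infty$, and let $\sigma$ be a unit vector with positive entries and $\dot\sigma=\Omega\sigma$.
Set $\tau_i=\sigma_i^\alpha/\sqrt{Z_\alpha}$. For $\alpha\neq1$, the antisymmetry of $\Omega$ gives
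$$
\frac{d}{dt}S_\alpha=\frac{2\alpha}{(1-\alpha)Z_\alpha}\sum_{i,j}\Omega_{ij}\sigma_i^{2\alpha-1}\sigma_j
=-\frac2\beta\sum_{i,j}\Omega_{ij}\tau_i\tau_je^{-\beta z_{ij}}=\Lambda_\beta(\Omega,\tau).
$$
Likewise $\frac d{dt}S_1=-4\sum_{i,j}\Omega_{ij}\sigma_i\sigma_j\ln\sigma_i=\Lambda_0(\Omega,\sigma)$.
Every $\tau$ arises in this way, so short transfers with constant $\Omega$ show that $\Gamma_\alpha^+\geq G(\beta)$.
For $\frac12<\alpha<\infty$, the functions $|x|^{2\alpha}$ and $x^2\ln x^2$ are continuously differentiable with derivative zero at $x=0$.
The formula for the derivative therefore holds almost everywhere along any solution, after restricting $\Omega$ to the support of $\sigma$ and adjusting signs.
Integrating gives $\Gamma_\alpha^+\leq G(\beta)\leq2\wu$.
For each fixed transfer we may let $\alpha$ tend to $\frac12$ or $\infty$, so $\Gamma_{1/2}^+$ and $\Gamma_\infty^+$ are at most $2\wu$.

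Finally, if $\sigma_1$ is the strictly largest entry, then $\frac d{dt}S_\infty=2\sum_i\Omega_{i1}\sigma_i/\sigma_1$.
Choosing signs and letting all $\sigma_i/\sigma_1$ tend to $1$ gives $\Gamma_\infty^+\geq2\wu$.
\end{proof}

\noindent In particular $\Gamma_1^+$ is the maximal ancilla-assisted entangling rate, which equals the entanglement capacity of $H_0$ by~\cite{BHLS03}. The rate $\Gamma_\alpha^-$ is $\Gamma_\alpha^+$ for the coupling $-H_0$.

\begin{remark}
Let $\bar{\mathcal J}$ be the supremum, over product states $\ket\xi$ with ancillas, of the sum of the singular values of $H_0\ket\xi$.
Kim et al.~\cite{Kim25} prove $|\dot S_\alpha|\leq c_\alpha\bar{\mathcal J}$, where $c_{1/2}=c_\infty=2$ and $c_1=4/e$, and show that this is optimal at $\alpha=\frac12$.
Since the trace norm dominates the absolute sum of the diagonal entries, we have $\wu\leq\bar{\mathcal J}$. So the bound holds with $c_\alpha=\gamma_\alpha$.
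This constant is optimal for every $\alpha\in[\frac12,\infty]$, because the Ising coupling has $\wl=\bar{\mathcal J}=1$.
\end{remark}

\section{Optimal Control with Catalysts} \label{sec:main}

The lower bound on the catalytic time follows directly from~\eqref{eq:rates}, and the task is to attain it.
In Section~\ref{sec:reduce} we show that the problem may be replaced by any of its tensor powers.
In Section~\ref{sec:glue} we build a transfer, between two auxiliary spectra, which changes all entropies by nearly the right amounts in nearly the optimal time.
In Section~\ref{sec:correct} we show that a small mismatch of the entropies can be corrected exactly in a short time.
These steps are combined in Section~\ref{sec:solve}.

\subsection{Reducing the problem} \label{sec:reduce}

It is convenient to allow \emph{weighted spectra}, by which we mean non-empty finite sums $\sum_im_i[p_i]$ with positive rational $m_i$.
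For weighted spectra $a,b$ of equal mass, let $\Tc(a,b)$ be the infimum of $T(ac,bc)$ over all spectra $c$ for which $ac$ and $bc$ have integer multiplicities.
Such $c$ exist.
Rescaling $c$ changes nothing, so by Proposition~\ref{prop:equivalence} this extends the catalytic time of states.

\begin{lemma} \label{lemma:cat}
For weighted spectra, whenever the compared masses agree, it holds that
\begin{enumerate}[(i)]
\item $\Tc(a,a'')\leq\Tc(a,a')+\Tc(a',a'')$,
\item $\Tc(a+a',b+b')\leq\max\{\Tc(a,b),\Tc(a',b')\}$,
\item $\Tc(aw,bw)=\Tc(a,b)$.
\end{enumerate}
For normalized spectra $a,b$ and $n\geq1$ we also have
\begin{enumerate}[(i),resume]
\item $\Tc(a^n,b^n)=n\Tc(a,b)$,
\item $\lim_{n\to\infty}T(a^n,b^n)/n=\Tc(a,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:rules}~(ii), multiplying a catalyst by a spectrum cannot increase the time.
Two pairs therefore have a common catalyst which is nearly optimal for both, and (i) and (ii) follow from Lemma~\ref{lemma:rules}.
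For (iii), choose an integer $K$ such that $Kw$ is a spectrum.
A catalyst $c$ for $(a,b)$ gives the catalyst $Kc$ for $(aw,bw)$, and a catalyst $c$ for $(aw,bw)$ gives the catalyst $Kwc$ for $(a,b)$. In neither case does the time increase.

The inequality $\leq$ in (iv) follows from (i) and (iii).
For the converse we use the telescoping catalyst of~\cite{DFLY05}, with intermediate states inserted as in~\cite[Prop.~IV.2]{VS26}.
Suppose that $a^nc\too{nt}b^nc$, and let $\rho_k$ be the spectrum of this solution at time $kt$.
Put $y=\sum_{k=0}^{n-1}\rho_ka^kb^{n-1-k}$.
By Lemma~\ref{lemma:rules}~(ii),
$$
ay=\sum_{k=0}^{n-1}\rho_ka^{k+1}b^{n-1-k}\too t\sum_{k=1}^{n}\rho_ka^kb^{n-k}=by,
$$
where the last equality holds because $\rho_na^n=a^nb^nc=\rho_0b^n$.
Hence $\Tc(a,b)\leq t$.

By (iv) we have $T(a^n,b^n)\geq n\Tc(a,b)$.
Conversely, one may prepare a normalized catalyst $c$, use it $n$ times and then undo its preparation. Thus
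$T(a^n,b^n)\leq T([1],c)+nT(ac,bc)+T(c,[1])$, which proves (v).
\end{proof}

\subsection{Gluing solutions} \label{sec:glue}

A direct sum of transfers takes only as long as its slowest summand.
On the other hand, $Z_\alpha$ of a direct sum can be dominated by different summands for different $\alpha$.
Suitable weights on the summands therefore act as a partition of unity in the variable $\alpha$.

\begin{proposition} \label{prop:glue}
Let $g:[-\infty,\infty]\to\R$ be continuous, and let $t>0$ satisfy $-t\Gamma_\alpha^-<g(\alpha)<t\Gamma_\alpha^+$ for all $\alpha$.
For every $\varepsilon>0$ there are an integer $n\geq1$ and normalized spectra $u,v$ such that $u\too{nt}v$ and
$$
|S_\alpha(v)-S_\alpha(u)-ng(\alpha)|\leq2n\varepsilon\qquad\text{for all }\alpha\in[-\infty,\infty].
$$
\end{proposition}

\begin{proof}
\emph{Local solutions.}
Fix $\alpha_0\in[-\infty,\infty]$, and suppose first that $g(\alpha_0)\neq0$.
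By~\eqref{eq:rates} there is a transfer of some duration $t_0$ whose entropy change $h(\alpha)$ satisfies $0<t_0\,g(\alpha_0)/h(\alpha_0)<t$.
Choose a positive rational $\theta$ so close to $g(\alpha_0)/h(\alpha_0)$ that $\theta t_0\leq t$ and $|\theta h-g|<\varepsilon$ at $\alpha_0$.
By continuity the latter inequality holds on an open neighborhood of $\alpha_0$.
If $g(\alpha_0)=0$, the trivial transfer with $t_0=t$ and $\theta=1$ has the same properties.

For real points $\alpha_1<\dots<\alpha_K$ with $K\geq2$, let $V_k$ be the closure in $[-\infty,\infty]$ of the set of real numbers for which $\alpha_k$ is a nearest point.
Take a sufficiently fine grid on a sufficiently long interval. By compactness, each $V_k$ then lies in one of the above neighborhoods, which we call $U_k$.
Let $n$ be a common denominator of the associated numbers $\theta_k$.
Performing the $k$-th transfer on $n\theta_k$ copies, one after the other, and then waiting, we obtain normalized spectra with
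\begin{equation} \label{eq:local}
u_k\too{nt}v_k,\qquad |y_k|<n\varepsilon\text{ on }U_k,\quad\text{where }y_k(\alpha):=S_\alpha(v_k)-S_\alpha(u_k)-ng(\alpha).
\end{equation}
The functions $y_k$ are continuous, so they are bounded in modulus by some $M$.

\emph{The direct sum.}
Let $L>0$ and $A=\max_k|\alpha_k|$, and define
$$
w_k=\big\lceil e^{L(A^2-\alpha_k^2)}\big\rceil\,\big[e^{2L\alpha_k}\big],\qquad
u=\sum_kw_ku_k\prod_{j\neq k}u_j,\qquad
v=\sum_kw_kv_k\prod_{j\neq k}u_j.
$$
Lemma~\ref{lemma:rules}~(ii) gives $u\too{nt}v$.
We normalize $u$ and $v$ by a common factor, which does not affect $Z_\alpha(v)/Z_\alpha(u)$.
For real $\alpha\neq1$ and $s=1-\alpha$ we then have
\begin{equation} \label{eq:mean}
S_\alpha(v)-S_\alpha(u)-ng(\alpha)=\frac1s\ln E,\qquad
E=\sum_k\lambda_ke^{sy_k(\alpha)},\qquad
\lambda_k=\frac{Z_\alpha(w_k)}{\sum_jZ_\alpha(w_j)}.
\end{equation}
Up to a factor in $[1,2]$, the number $Z_\alpha(w_k)$ equals $e^{L(A^2+\alpha^2)}e^{-L(\alpha-\alpha_k)^2}$. Hence
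$$
\lambda_k\leq2e^{-L\varphi_k(\alpha)},\qquad\varphi_k(\alpha)=\max_j\big((\alpha-\alpha_k)^2-(\alpha-\alpha_j)^2\big).
$$
Each $\varphi_k$ is a maximum of affine functions, and $\varphi_k(\alpha)/(1+|\alpha|)$ extends to a continuous function on $[-\infty,\infty]$ which is positive outside $V_k$.
So there is $c>0$, independent of $L$, such that $\varphi_k(\alpha)\geq c(1+|\alpha|)$ for all $k$ and all real $\alpha\notin U_k$.

\emph{The estimate.}
Let $\tilde E$ be obtained from $E$ by replacing $y_k(\alpha)$ with $0$ for those $k$ with $\alpha\notin U_k$.
By~\eqref{eq:local} we have $|s^{-1}\ln\tilde E|\leq n\varepsilon$.
Both $E$ and $\tilde E$ are at least $e^{-M|s|}$, and
$|E-\tilde E|\leq2Ke^{-cL(1+|\alpha|)}M|s|e^{M|s|}$.
Since $|s|\leq1+|\alpha|$, it follows that
$$
\frac{|\ln E-\ln\tilde E|}{|s|}\leq2KMe^{(2M-cL)(1+|\alpha|)}.
$$
For large $L$ this is at most $n\varepsilon$, uniformly in $\alpha$.
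Together with~\eqref{eq:mean} this proves the claim for real $\alpha\neq1$. The remaining orders follow by continuity.
\end{proof}

\subsection{Correcting the error} \label{sec:correct}

We need P\'olya's theorem~\cite[Sec.~2.24]{HLP52} in one variable: if a real Laurent polynomial $F$ is positive on $(0,\infty)$, then $(1+x)^lF(x)$ has non-negative coefficients for all large $l$.
The next proposition may be viewed as combining large-sample stochastic dominance~\cite{AN09} with the transport picture of~\cite{CH19}. We give a direct algebraic proof, which produces an exact transfer.

\begin{proposition} \label{prop:correct}
Let $C=1/(\wl\ln2)$. For all normalized spectra $a,b$ it holds that
$$
\Tc(a,b)\leq C\max_{\alpha\in[-\infty,\infty]}|S_\alpha(b)-S_\alpha(a)|.
$$
\end{proposition}

\begin{proof}
For a positive rational $r$, let $X_r=r[1/r]$. This is a weighted spectrum of mass one, and $X_rX_{r'}=X_{rr'}$.
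If $r'/r=K'/K$ with integers $K,K'$, then Lemma~\ref{lemma:cat}~(iii) and (v) together with Lemma~\ref{lemma:rules}~(iv) give
\begin{equation} \label{eq:shift}
\Tc(X_r,X_{r'})=\Tc(X_K,X_{K'})\leq C|\ln(r'/r)|.
\end{equation}

Write $a=\sum_i[p_i]$, and let $\Delta$ be the maximum in the statement.
By Lemma~\ref{lemma:rules}~(iii), Lemma~\ref{lemma:cat}~(i) and the joint continuity of~\eqref{eq:renyi}, we may assume that all entries of $a$ and $b$ are rational.
Then $a=\sum_ip_iX_{1/p_i}$.
Fix a rational $r>1$, choose integers $k_i$ with $r^{k_i}\leq1/p_i<r^{k_i+1}$, and put $P(x)=\sum_ip_ix^{k_i}$.
Define $Q$ from $b$ in the same way, and let $X=X_r$.
By~\eqref{eq:shift} and Lemma~\ref{lemma:cat}~(ii) and (iii),
\begin{equation} \label{eq:round}
\Tc(a,P(X))\leq C\ln r,\qquad\Tc(Q(X),b)\leq C\ln r.
\end{equation}

By~\eqref{eq:renyi}, the number $s^{-1}\ln P(r^s)$ lies between $S_{1-s}(a)-\ln r$ and $S_{1-s}(a)$ for every $s\neq0$. The same holds for $Q$ and $b$.
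Therefore
$$
|\ln(Q(x)/P(x))|\leq\mu|\ln x|\quad\text{for all }x>0,\qquad\text{where }\mu=1+\Delta/\ln r.
$$
Let $k$ be the integer with $\mu<k\leq\mu+1$.
Since $P(1)=Q(1)=1$, the functions
$$
F=\frac{x^kP-Q}{x-1},\qquad G=\frac{Q-x^{-k}P}{x-1}
$$
are Laurent polynomials with rational coefficients.
For $x>0$ they satisfy
$$
F(x)\geq P(x)\frac{x^k-x^\mu}{x-1}>0,\qquad G(x)\geq P(x)\frac{x^{-\mu}-x^{-k}}{x-1}>0,
$$
where both quotients have the value $k-\mu$ at $x=1$.
Direct substitution shows that
\begin{equation} \label{eq:identity}
Q\,(F+G)=P\,(x^{-k}F+x^kG).
\end{equation}
Multiplying $F$ and $G$ by the same large power of $1+x$ preserves~\eqref{eq:identity} and makes their coefficients non-negative.
After the substitution $x=X$ they become weighted spectra.
Lemma~\ref{lemma:cat}~(ii) and (iii) together with~\eqref{eq:shift} now give
$$
\Tc(P,Q)=\Tc\big(PF+PG,\ PFX^{-k}+PGX^k\big)\leq Ck\ln r.
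$$
With~\eqref{eq:round} this yields $\Tc(a,b)\leq C(\Delta+4\ln r)$. It remains to let $r\to1$.
\end{proof}

\noindent The constant $C$ is not optimal. What matters is that it does not depend on the size of the spectra.

\subsection{Solving the problem} \label{sec:solve}

\begin{theorem} \label{thm:main}
Let $H_0$ be a non-local Hamiltonian on $\C^{d_1}\otimes\C^{d_2}$, and let $\psi,\phi$ be pure states of finite Schmidt rank.
Put $\Delta_\alpha=S_\alpha(\phi)-S_\alpha(\psi)$.
With local ancillas and instantaneous local unitaries,
\begin{equation} \label{eq:main}
\Tc(\psi,\phi)=\lim_{n\to\infty}\frac{T(\psi^{\otimes n},\phi^{\otimes n})}n
=\max_{\frac12\leq\alpha\leq\infty}\max\Big\{\frac{\Delta_\alpha}{\Gamma_\alpha^+},\frac{-\Delta_\alpha}{\Gamma_\alpha^-}\Big\}.
\end{equation}
Moreover, for every non-empty open interval $J\subset(\frac12,\infty)$ there is a pair of states for which the maximum is attained only at orders in $J$.
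\end{theorem}

\begin{proof}
Let $a,b$ be the spectra of $\psi,\phi$.
The first equality follows from Proposition~\ref{prop:equivalence} and Lemma~\ref{lemma:cat}~(v).
By Proposition~\ref{prop:rates} the rates are positive, finite and continuous on $[\frac12,\infty]$, so the maximum in~\eqref{eq:main} exists. Call it $D$.

If $ac\too tbc$ with $c$ normalized, then additivity and~\eqref{eq:rates} give $\pm\Delta_\alpha\leq t\Gamma_\alpha^\pm$. Hence $\Tc(a,b)\geq D$.

Conversely, let $t>D$ and $\varepsilon>0$.
The function $g(\alpha)=\Delta_\alpha$ satisfies the hypothesis of Proposition~\ref{prop:glue}. For $\alpha\geq\frac12$ this follows from $t>D$, and for $\alpha<\frac12$ from Lemma~\ref{lemma:infinite}.
Take $n,u,v$ from that proposition.
The entropies of $a^nv$ and $b^nu$ differ by at most $2n\varepsilon$ at every order.
By Lemma~\ref{lemma:cat} and Proposition~\ref{prop:correct},
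$$
n\Tc(a,b)=\Tc(a^nu,b^nu)\leq\Tc(a^nu,a^nv)+\Tc(a^nv,b^nu)\leq nt+2Cn\varepsilon.
$$
Dividing by $n$ and letting $\varepsilon\to0$ and $t\to D$ proves~\eqref{eq:main}.

For the last claim, apply Proposition~\ref{prop:glue}, with $t$ large, to a continuous $g\geq0$ which vanishes outside $J$ and has maximum $1$.
For the pair $(u,v)$, orders outside $J$ contribute at most $2n\varepsilon/(\wl\gamma_1)$ to~\eqref{eq:main}, while some order in $J$ contributes at least $n(1-2\varepsilon)/(2\wu)$.
The latter is larger when $\varepsilon$ is small.
\end{proof}

\begin{remark} \label{rmk:needed}
For a single copy the catalyst cannot be dropped.
Along a solution of~\eqref{eq:reduced} starting at $\Phi_K$, all coordinates are bounded in modulus by $e^{\wu t}/\sqrt K$. Those which are initially zero are therefore bounded by $(e^{\wu t}-1)/\sqrt K$.
To reach $\Phi_{K+1}$, one of the latter must attain the modulus $1/\sqrt{K+1}$.
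Hence $T(\Phi_K,\Phi_{K+1})\geq1/(2\wu)$ for all $K$, whereas $\Tc(\Phi_K,\Phi_{K+1})=O(1/K)$ by~\eqref{eq:shift}.
\end{remark}

\begin{remark}
For $\psi,\phi\in\C^{d_1}\otimes\C^{d_2}$, the many-copy limit needs no ancillas other than the copies themselves, with $H_0$ acting on the first copy.
Indeed, preparing, using and undoing a fixed catalyst requires a workspace of fixed dimension.
The system without ancillas is controllable~\cite[Sec.~3.1]{Mal24}, so this workspace can be obtained by disentangling a fixed number of copies. At the end the same number of copies of $\phi$ is prepared in it.
The additional time does not depend on $n$.
\end{remark}

\section{Explicit Solutions} \label{sec:explicit}

\subsection{Maximally entangled states}

Theorem~\ref{thm:main} and the shape of the rates show when the entanglement capacity gives the optimal time.
Let $V(\psi)$ be the variance of $-\ln p_i$ under the distribution $(p_i)$, where $\sum_i[p_i]$ is the spectrum of $\psi$.

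\begin{corollary} \label{cor:capacity}
For every non-local $H_0$ the following holds.
\begin{enumerate}[(i)]
\item $\Tc(\Phi_1,\phi)=\max_{\frac12\leq\alpha\leq1}S_\alpha(\phi)/\Gamma_\alpha^+$ for every state $\phi$.
\item $\Tc(\Phi_1,\Phi_d)=\ln d/\Gamma_1^+$ for every $d$. Without a catalyst, $T(\Phi_1,\Phi_d)\sim\ln d/\Gamma_1^+$ as $d\to\infty$.
\item If $V(\psi)\neq V(\phi)$, then $\Tc(\psi,\phi)>\max\{\Delta_1/\Gamma_1^+,-\Delta_1/\Gamma_1^-\}$.
\end{enumerate}
Statements (i) and (ii) hold for the reverse transfers with $\Gamma^-$ in place of $\Gamma^+$.
\end{corollary}

\begin{proof}
For $\alpha>1$ we have $S_\alpha\leq S_1$ and $\Gamma_\alpha^\pm\geq\Gamma_1^\pm$, which gives (i).
All entropies of $\Phi_d$ equal $\ln d$, and the rates are smallest at $\alpha=1$. This gives the first part of (ii).
The second part follows for $d=2^n$ from~\eqref{eq:main}, and then for all $d$ from Lemma~\ref{lemma:rules}~(iv).
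For (iii), expanding~\eqref{eq:renyi} gives
$$
\Delta_\alpha=\Delta_1-\tfrac12(\alpha-1)\big(V(\phi)-V(\psi)\big)+O\big((\alpha-1)^2\big),
$$
while $\Gamma_\alpha^\pm=\Gamma_1^\pm+O((\alpha-1)^2)$.
Both quotients in~\eqref{eq:main} thus have a non-zero derivative at $\alpha=1$.
\end{proof}

\subsection{Product couplings and two qubits}

By Proposition~\ref{prop:rates}~(ii), the rates are known whenever $\wl=\wu$.
Let $\delta(A)$ denote the difference between the largest and the smallest eigenvalue of $A$.

\begin{corollary} \label{cor:product}
Assume that, up to local terms, one of the following holds:
\begin{enumerate}[(a)]
\item $H_0=A\otimes B$ in any dimensions, and $\omega^\star:=\delta(A)\delta(B)/4>0$.
\item $H_0=\sum_{i,j=1}^3C_{ij}P_i\otimes P_j$ with the Pauli matrices $P_i$, the matrix $(C_{ij})$ has singular values $s_1\geq s_2\geq s_3=0$, and $\omega^\star:=s_1+s_2>0$.
\end{enumerate}
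Then $\Gamma_\alpha^\pm=\omega^\star\gamma_\alpha$ for $\alpha\in[\frac12,\infty]$, with $\gamma_\alpha$ as in~\eqref{eq:gamma}, and for all states
\begin{equation} \label{eq:product}
\Tc(\psi,\phi)=\frac1{\omega^\star}\max_{\frac12\leq\alpha\leq\infty}\frac{|S_\alpha(\phi)-S_\alpha(\psi)|}{\gamma_\alpha}.
\end{equation}
\end{corollary}

\begin{proof}
In case (a), we may shift $A$ and $B$ by multiples of the identity so that $\|A\|\|B\|=\omega^\star$. Lemma~\ref{lemma:generators}~(iii) then gives $\wu\leq\omega^\star$.
Let $e_1,e_2$ be the normalized sum and difference of two extremal eigenvectors of $A$, define $f_1,f_2$ from $B$ in the same way, and adjust one phase. This gives $\wl\geq\omega^\star$.
In case (b), the singular value decomposition and Lemma~\ref{lemma:generators}~(iii) give $\wu\leq s_1+s_2+s_3$.
The maximal speed of the Schmidt angle without ancillas is $s_1+s_2$, see~\cite{DVC01} and~\cite[Prop.~3.2]{MV24}. Hence $\wl\geq s_1+s_2$.
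\end{proof}

At $\alpha=1$ these rates are the known capacities of about $1.9123\,\omega^\star$ ebits per unit time~\cite{CLVV03,CLV04}.
We give two examples with $\omega^\star=1$.
For the qutrit couplings of~\cite[Sec.~4]{MV24}, the optimal time to prepare $\Phi_3$ without ancillas is $\sqrt2\arccos(1/\sqrt3)\approx1.351$. With ancillas and a catalyst, or asymptotically per copy, it is $\ln3/\gamma_1\approx0.829$.
For preparing the spectrum $[0.9]+[0.1]$, the capacity bound is about $0.245$, but the order $\alpha=\frac23$ already forces a time of at least $0.292$ per copy.

\subsection{Bosons and fermions}

Let $d_1=d_2$, let the non-local coupling $H_0$ commute with the swap, and allow only controls of the form $U\otimes U$, where $U$ acts on one particle together with its ancilla.
A bosonic state has the form $\sum_i\sigma_i\,e_i\otimes e_i$. A fermionic state has the form $\sum_i\sigma_i\,e_i\wedge f_i$, where $e\wedge f=(e\otimes f-f\otimes e)/\sqrt2$. In both cases all vectors involved are orthonormal.
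The reduced systems of~\cite{Mal24} are obtained by using $e_i\otimes e_i$ or $e_i\wedge f_i$ in place of $e_i\otimes f_i$ in~\eqref{eq:generators}.
We define spectra, entropies, rates and times through these reduced systems.
By~\cite[Thm.~2.10]{Mal24}, the times refer to transfers with arbitrarily small error for fixed ancillas and a fixed catalyst.
A catalyst is now a swap-symmetric state of the ancillas, and attaching it multiplies the spectra.

\begin{corollary}
For bosons and for fermions, $\Tc$ is given by the right-hand side of~\eqref{eq:main}, with the rates of the respective reduced system.
For $H_0=A\otimes A$ it is given in both cases by~\eqref{eq:product} with $\omega^\star=\delta(A)^2/4$.
\end{corollary}

\begin{proof}
Our arguments about spectra use only that the sets $\mf H_N$ are compact and convex, that they satisfy Lemma~\ref{lemma:generators}~(i) and (ii), and that $0<\wl\leq\wu<\infty$.
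All of this is proved as before, except for $\wl>0$.
Take families as in the distinguishable case with $h=\braket{e_2\otimes f_2|H_0|e_1\otimes f_1}\neq0$. Using one more ancilla qubit, put $e_i'=e_i\otimes\ket0$ and $f_i'=f_i\otimes\ket1$.
The fermionic vectors $e_i'\wedge f_i'$ give the same matrix element $h$.
For bosons, use the one-particle vectors $(e_1'+f_1')/\sqrt2$ and $(e^{\iu\theta}e_2'+e^{-\iu\theta}f_2')/\sqrt2$. The resulting matrix element has the average $h/2$ over $\theta$, so it is non-zero for some $\theta$.

For $H_0=A\otimes A$, shift $A$ so that $\|A\|^2=\omega^\star$.
In the bosonic case $\Omega_{ij}=\Im(\braket{e_i|A|e_j}^2)$.
In the fermionic case $\Omega_{ij}$ is the imaginary part of the determinant of a $2\times2$ block of $A$, and its modulus is at most half the squared Frobenius norm of that block.
Bessel's inequality gives $\wu\leq\omega^\star$ in both cases.
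Finally $\wl\geq\omega^\star$. For bosons choose $\braket{e_2|A|e_1}=e^{\iu\pi/4}\delta(A)/2$, and for fermions apply the construction above to the vectors from the proof of Corollary~\ref{cor:product}.
\end{proof}

\appendix

\section{Exact Transfers} \label{app:exact}

The following standard local controllability argument was used in Proposition~\ref{prop:equivalence}. It concerns distinguishable subsystems.

\begin{lemma} \label{lemma:exact}
Fix the ancilla dimension $m$. For every $\varepsilon>0$, the unitaries implemented by protocols of duration at most $\varepsilon$ contain a neighborhood of the identity.
\end{lemma}

\begin{proof}
Let $\mf g=\mf u(m^2d_1d_2)$, and let $\mf k\subset\mf g$ be the local subalgebra.
The quotient $\mf g/\mf k\cong\mf{su}(md_1)\otimes\mf{su}(md_2)$ is a non-trivial irreducible representation of the local unitary group.
The orbit of $-\iu H_0$ in it is non-zero, so it spans the quotient, and it has Haar average zero.
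A linear functional which is non-negative on the orbit must therefore vanish.
Hence the convex cone generated by the orbit is all of $\mf g/\mf k$.

Express the elements of a basis of the quotient, and their negatives, as non-negative combinations of orbit elements.
This yields finitely many local conjugates $H_j$ of $H_0$ and a decomposition
$$
Y=K(Y)-\iu\sum_jt_j(Y)H_j\qquad\text{for all }Y\in\mf g,
$$
where $K(Y)\in\mf k$ and $t_j(Y)\geq0$ are continuous and of size $O(\|Y\|)$.
The unitary $W(Y)=e^{K(Y)}\prod_je^{-\iu t_j(Y)H_j}$ is implemented by a protocol of duration $O(\|Y\|)$, and $\log W(Y)=Y+O(\|Y\|^2)$.
For small $\eta$ and $\|Y_0\|\leq\eta/2$, the continuous map $Y\mapsto Y_0+Y-\log W(Y)$ sends the closed ball of radius $\eta$ into itself.
By Brouwer's theorem it has a fixed point, and there $W(Y)=e^{Y_0}$.
\end{proof}

\end{document}
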